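# LUCIE Revisited: A Short Proof of the Expected Sample Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selecting elites under noisy fitness requires repeated evaluations. The main theorem on the LUCIE selection method bounds their expected number per generation by $O((H\ln(H/\delta))^{1/\gamma})$, where $H$ is the problem complexity and $0<\gamma<0.57$. We give a short proof of the stronger bound $O(H\ln(H/\delta))$. It has no case analysis and uses Hoeffding's inequality once. The same proof covers a population that was itself selected using the inherited samples, at an additive cost of $O((g\delta)^{1/4})$ at generation $g$. An example shows that some dependence on $g$ is then unavoidable.

## KEYWORDS

Noisy Elitism, Best Arms Identification, Sample Complexity

## 1 INTRODUCTION

An evolutionary algorithm with a noisy fitness function must spend evaluations to decide which individuals to keep. LUCIE, due to Lecarpentier, Templier, Rachelson and Wilson [8], spends them on the two individuals whose status is least clear, and lets survivors keep their samples. Its central guarantee, Theorem 4.2 of [8], bounds the expected cost of a generation.

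We derive this guarantee from one observation. Suppose that every confidence interval contains its true fitness and that the algorithm does not stop. Then the intervals of the two sampled individuals overlap, and their union contains the true fitness of both the weakest elite and the strongest non-elite. The wider interval is therefore long compared with its owner's gap, which can happen only a limited number of times per individual. Every other step has a wrong interval, and we count those steps by linearity of expectation.

Section 2 compares this argument with earlier ones, and Section 3 recalls the algorithm. Section 4 states the results and Section 5 concludes. The whole proof of the main theorem is Appendix 2.

## 2 BACKGROUND & RELATED WORK

LUCIE adapts the bandit algorithm LUCB [5], and [8] present their results as extensions of its properties. Their proofs are in a supplement that we have not seen, so we compare our argument with the analyses of LUCB and its relatives.

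### 2.1 Analyses of LUCB

**Threshold arguments.** [5] prove an $O(H\ln(H/\delta))$ expected bound for LUCB, which has no inherited samples. They place a threshold between elites and non-elites and show by cases that, unless some interval lies on the wrong side of it, a sampled interval contains it. One deviation estimate controls intervals on the wrong side. A second controls well-sampled intervals that still contain the threshold. These are combined over the second half of each time horizon into a tail bound, which is then summed. [6] refine this scheme for Kullback–Leibler intervals. [4] give a short high-probability version for a single best arm.

**Gap arguments.** [2] and [9] compare confidence radii directly with gaps, by cases on whether the two critical arms are truly among the best. The key lemma of [9] implies our Lemma 4.3 up to a constant. [7] obtain a similar inequality for the best move in a game tree. These works charge a round to the wider interval and sum the charges, as we do. Their sample complexity theorems hold on the event that the intervals never fail, and so do not by themselves bound an expectation.

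Neither the charging nor the inequality of Lemma 4.3 is thus new. Adding up per-step failure probabilities is also borrowed, from the regret analysis of UCB [1]. Our contribution is the case-free proof of the lemma, which we have not found elsewhere, and its use in an inequality valid on every sample path. Together they remove the threshold, the cases, the second deviation estimate, the time window and the tail bound on the stopping time.

### 2.2 Concentration and selection bias

Our only external tool is Hoeffding's inequality [3]. If $\hat f$ is the average of $u$ i.i.d. variables in $[0,1]$ with mean $f$, then for $s>0$ each of $\mathbb P(\hat f-f\ge s)$ and $\mathbb P(f-\hat f\ge s)$ is at most $e^{-2us^2}$.

The inequality does not apply directly to an individual chosen because of its samples. [10] study the resulting bias in bandits. We account for it in Sections 3.2 and 4.2.

## 3 THE LUCIE ALGORITHM

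### 3.1 Algorithm outline

Fix $\mu,\lambda\ge1$, $\epsilon\in[0,1]$ and $0<\delta\le1/2$. The population $\mathrm{Ind}^g$ of generation $g$ has $n=\mu+\lambda$ individuals. Evaluations of individual $i$ lie in $[0,1]$ and have mean $f_i$. We write $f_{(1)}\ge\dots\ge f_{(n)}$ for the sorted means, and $\mathrm{Top}$ for a set of $\mu$ individuals with the largest means. Individual $i$ is *$(\epsilon,\mu)$-optimal* if $f_i\ge f_{(\mu)}-\epsilon$.

Each newborn is evaluated once, and steps $t=1,2,\dots$ follow. At step $t$, individual $i$ has $u_i\ge1$ samples, inherited ones included, with average $\hat f_i$. Its **confidence interval** is $[L_i,U_i]=[\hat f_i-\beta_i,\hat f_i+\beta_i]$, where $\beta_i=\beta(u_i,t)$ and

$$\beta(u,t)=\sqrt{\frac1{2u}\ln\frac{nkt^4u^2}{\delta}},\qquad k=\zeta(2)\zeta(4)=\frac{\pi^6}{540}\approx1.78.\tag{1}$$

**Sampling strategy.** Let $\mathrm{High}$ contain the $\mu$ individuals with the largest averages, and $\mathrm{Low}$ the others. Let $h$ minimize $L_i$ over $\mathrm{High}$, and let $l$ maximize $U_i$ over $\mathrm{Low}$. Ties are broken arbitrarily.

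**Termination criterion.** LUCIE stops and returns $\mathrm{High}$ if

$$U_l<L_h+\epsilon.\tag{2}$$

Otherwise it evaluates $h$ and $l$ once each, and we call $t$ a *sampling step*. With $T$ sampling steps, the generation uses $S\le n+2T$ evaluations.

### 3.2 Sampling model

We take $\mathrm{Ind}^g$ from a pool of $N$ individuals and set $\rho=N/n$. Each member of the pool has a sequence of samples, i.i.d. given its genotype, which its evaluations reveal in order. The choice of $\mathrm{Ind}^g$ and the numbers of inherited samples may depend on these sequences in any way. Expectations are over both inherited and new samples. Two settings are of interest.

**Fixed population.** The $n$ individuals are given in advance, so $\rho=1$. We read the theorems of [8] in this setting, since their Equation (3) is a union bound over $n$ individuals.

**Full run.** The pool consists of the $\mu+g\lambda$ individuals born in generations $1,\dots,g$, indexed by order of birth. Here $\rho\le g$.

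## 4 THEORETICAL ANALYSIS

Theorems 4.1 and 4.2 carry the same numbers as their counterparts in [8]. Theorem 4.4 shows that the two settings above behave differently. Complete proofs are in the Appendix.

### 4.1 Correctness and Sample Complexity

We include correctness for completeness. Its proof is the usual one from [5], and the main theorem does not depend on it.

**Theorem 4.1 (Correctness).** *Consider a fixed population and any positive function $\beta$ with $n\sum_{t,u\ge1}e^{-2u\beta(u,t)^2}\le\delta$, such as (1). The probability that LUCIE returns an individual that is not $(\epsilon,\mu)$-optimal is at most $\delta$.*

From now on $\beta$ is given by (1). The *gap* of $i$ is $\Delta_i=f_i-f_{(\mu+1)}$ if $i\in\mathrm{Top}$, and $\Delta_i=f_{(\mu)}-f_i$ otherwise. The *problem complexity* is

$$H=\sum_{i\in\mathrm{Ind}^g}\frac1{d_i^2},\qquad d_i=\max\{\Delta_i,\epsilon/2\}.$$

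We assume $H<\infty$, which is automatic for $\epsilon>0$. Since $d_i\le1$, we have $H\ge n$. The quantity $H^{g,\epsilon/2}$ is printed in [8] with $\Delta_i^2$ in place of $\Delta_i$ inside the maximum. That can only increase it, so $H\le H^{g,\epsilon/2}$ under either reading.

**Theorem 4.2 (Expected Sample Complexity).** *The number of evaluations at generation $g$ satisfies*

$$\mathbb E[S]\le257\,\mathbb E\!\left[H\ln\frac{48H}{\delta}\right]+7(\rho\delta)^{1/4}.$$

*In particular, for a fixed population, $\mathbb E[S]=O(H\ln(H/\delta))$ with an absolute constant.*

As $H\ln(H/\delta)\ge2\ln4>1$, this implies the bound $O\big((H^{g,\epsilon/2}\ln(H^{g,\epsilon/2}/\delta))^{1/\gamma}\big)$ of [8] for every $0<\gamma<0.57$, and indeed for every $0<\gamma\le1$. In a full run $H$ is random. The same bound then holds at each generation after averaging over $H$, with a constant depending on $g$.

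Call a step *valid* if $f_i\in[L_i,U_i]$ for every $i\in\mathrm{Ind}^g$ at that step. The theorem rests on the following fact about a single step.

**Lemma 4.3 (Two Intervals).** *At a valid sampling step, let $w$ be one of $h,l$ with the larger radius. Then $d_w\le4\beta_w$.*

### 4.2 Long Runs

In a full run, an individual with lucky early samples can survive without ever being evaluated again. Neither guarantee then holds uniformly in $g$.

**Theorem 4.4.** *Let $\mu=2$, $\lambda=1$ and $0<\epsilon<1/4$. There is a full run with $H=48$ and $H^{g,\epsilon/2}\le768$ at every generation, for which $\liminf_{g\to\infty}\mathbb E[S]\ge\epsilon^{-2}$. In this run, the probability of returning an individual that is not $(\epsilon,\mu)$-optimal tends to $1$.*

A remedy is to run generation $g$ with $\delta/(2g)$ in place of $\delta$. Summing Equation (6) below over $t$ shows that all its steps are then valid with probability at least $1-\delta$. In that case the output is correct, by Equation (3). Theorem 4.2 bounds the expected cost by $O(\mathbb E[H\ln(gH/\delta)])$.

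## 5 CONCLUSION

The expected sample complexity of LUCIE follows from a fact about two overlapping intervals, a count of steps and one union bound. The argument lowers the exponent $1/\gamma>1.75$ to $1$. It also isolates the effect of inherited samples, which enter the bound only through the number of invalid steps.

We have not revisited the applications of [8] to OneMax and LeadingOnes. We also do not know whether the rate $g^{1/4}$ for full runs is sharp.

## APPENDIX

### Appendix 1: Proof of Theorem 4.1

Apply Hoeffding's inequality for every $u$ and $t$, to the lower tail of each member of $\mathrm{Top}$ and to the upper tail of each other individual. With probability at least $1-\delta$, every step has $f_j\le U_j$ for all $j\in\mathrm{Top}$ and $L_i\le f_i$ for all $i\notin\mathrm{Top}$.

On this event, suppose that some $i\notin\mathrm{Top}$ is returned. Then some $j\in\mathrm{Top}$ is in $\mathrm{Low}$, and (2) gives

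$$f_{(\mu)}\le f_j\le U_j\le U_l<L_h+\epsilon\le L_i+\epsilon\le f_i+\epsilon.\tag{3}$$

So every returned individual is $(\epsilon,\mu)$-optimal. ∎

### Appendix 2: Proofs of Lemma 4.3 and Theorem 4.2

**Proof of Lemma 4.3.** We have $L_l\le\hat f_l\le\hat f_h\le U_h$, and $L_h+\epsilon\le U_l$ because (2) fails. So the intervals of $h$ and $l$ meet, and their union is an interval $[a,b]$ with

$$\epsilon\le b-a\le4\beta_w.\tag{4}$$

The $\mu+1$ members of $\mathrm{High}\cup\{l\}$ satisfy $f_i\ge L_i\ge a$, so $f_{(\mu+1)}\ge a$. The $\lambda+1$ members of $\mathrm{Low}\cup\{h\}$ satisfy $f_i\le U_i\le b$, so $f_{(\mu)}\le b$. Thus $[a,b]$ contains $f_{(\mu+1)}$ and $f_{(\mu)}$ as well as $f_w$. Hence $\Delta_w\le b-a$, and (4) concludes. ∎

**Proof of Theorem 4.2.** Let $B$ be the number of invalid steps in the generation.

*Valid steps.* Take any integer $m$ with $1\le m\le T$, and put $x=nm^2/\delta$. Since $k\le4\le n/\delta$, every $t\le m$ satisfies $\beta(u,t)^2\le\ln(xu)/u$. The right side decreases in $u\ge1$, because $x>e$.

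Charge each valid step $t\le m$ to its individual $w$, and let $c_i\le m$ be the number of charges to $i$. An individual starts with at least one sample and gains one at each charge, so $u_i\ge c_i$ at its last charge. If $c_i\geq1$, Lemma 4.3 at that step gives

$$\frac{d_i^2}{16}\le\frac{\ln(xc_i)}{c_i}\le\frac{\ln(xm)}{c_i}.$$

Solving for $c_i$ and summing over $i$ yields

$$m\le B+16H\ln(nm^3/\delta).$$

The inequality $\ln z\le z/2$ at $z=m/(48H)$ gives $48H\ln m\le m/2+48H\ln(48H)$. Substituting this and using $n\le H$, we get $m/2\le B+64H\ln(48H/\delta)$. As $m\le T$ was arbitrary, on every sample path

$$T\le2B+128H\ln(48H/\delta).\tag{5}$$

*Invalid steps.* If step $t$ occurs and is invalid, then for some member of the pool and some $u$, the average of its first $u$ samples is more than $\beta(u,t)$ away from its mean. By Hoeffding's inequality,

$$\mathbb P(\text{step }t\text{ occurs and is invalid})\le N\sum_{u\ge1}\frac{2\delta}{nkt^4u^2}=\frac{2\rho\delta}{\zeta(4)\,t^4}.\tag{6}$$

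Hence

$$\mathbb E[B]\le\int_0^\infty\min\{1,2\rho\delta t^{-4}\}\,dt=\tfrac43(2\rho\delta)^{1/4}.$$

By (5), $S\le n+2T\le4B+257H\ln(48H/\delta)$. Taking expectations proves the theorem, since $\frac{16}3\,2^{1/4}<7$. ∎

### Appendix 3: Proof of Theorem 4.4

We use two types of individual. A *constant* always evaluates to $1/2$, and a *coin* has Bernoulli$(1/4)$ evaluations. Start with two constants and one coin, and replace each eliminated individual by a newborn of the same type. All gaps equal $1/4$ at every generation, so $H=48$ and $H^{g,\epsilon/2}\le3\cdot16^2=768$. The coin is never $(\epsilon,\mu)$-optimal.

*Generations have bounded length.* Inequality (4) does not use validity. We may therefore repeat the count leading to (5), charging every sampling step and replacing each $d_i$ by $\epsilon$. This bounds $T$ by a deterministic integer $M$ that does not depend on $g$.

*Some coin survives forever.* Choose $r$ with $\beta(r,M+1)\le1/2$, and call a coin *lucky* if its first $r$ samples equal $1$. While a lucky coin has at most $r$ samples, its average is $1$ and it belongs to $\mathrm{High}$. Once it has $r$ samples, its lower bound is at least $1/2$ at every step. This is strictly above the lower bound of the constant in $\mathrm{High}$, so the coin is never sampled again.

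A lucky coin is thus never eliminated. Each new coin is lucky with probability $4^{-r}$, independently of the past, so almost surely only finitely many coins are born. In all sufficiently late generations, the coin is therefore returned and one constant is a newborn. In particular, the error probability tends to $1$.

*Late generations are expensive.* When such a generation ends, one constant $i$ is in $\mathrm{High}$ and the other is $l$. By (2),

$$\tfrac12+\beta_l<L_h+\epsilon\le\tfrac12-\beta_i+\epsilon,$$

so both radii are below $\epsilon$. Since $nk/\delta\ge6k>e^2$, we have $\beta(u,t)^2>1/u$. Each constant thus has more than $\epsilon^{-2}$ samples, and the newborn received all of its samples in this generation. Almost surely, $S>\epsilon^{-2}$ for all large $g$, and Fatou's lemma gives $\liminf_g\mathbb E[S]\ge\epsilon^{-2}$. ∎
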